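# A power-mean law for optimal hierarchies of interacting minds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $n$ independent, unbiased Gaussian observers can solve a two-choice discrimination task when their evidence must pass through a tree of committees. Each committee hears at most $g\ge2$ reports. Every report crosses the same informative channel, which may be coarse, noisy or both. The tree and all decision rules are optimized for the members' psychometric slopes $s_1,\dots,s_n$.

We prove that the channel and $g$ determine an exponent $p\in[2,\infty]$ with the following property. When members contribute their two-choice answers, the best group slope equals $(s_1^p+\dots+s_n^p)^{1/p}$, up to constant factors that depend neither on $n$ nor on the slopes. Using graded percepts changes only the constants, provided that $p<\infty$ or the vocabulary is finite. Optimal groups therefore obey, up to constants, the formula "power of the group size times a power mean", which Migdał et al. (2012) proposed for fitting data, and its two exponents are reciprocal.

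We also show that $p=2$ exactly when one report can convey a Gaussian variable with arbitrarily small mean squared error, and we find the asymptotics of $p$ for large committees. The law for two-choice answers extends to two-way dialogues of bounded length over finite vocabularies.

## 1. Introduction

A large group cannot hold a single conversation. Its members talk in small circles, the circles send on summaries, and something is lost at every step. How much of what the members know can such a group put to use? How many mediocre members are worth one expert?

For pairs, Bahrami et al. (2010) studied such questions by measuring the slope of the joint psychometric function. With unlimited communication, the ideal group has slope $(\sum s_i^2)^{1/2}$ (Sorkin et al., 2001). Migdał et al. (2012) calculated the slope for several decision rules and hierarchies. Their answers had, exactly or approximately, the form

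$$
s_{\rm group}=d\times n^{\alpha}\times\Big(\frac{s_1^p+\dots+s_n^p}{n}\Big)^{1/p}, \tag{1}
$$

and they suggested fitting $d$, $\alpha$ and $p$ to data. This leaves open whether (1) reflects their choice of examples or a general law.

We show that it is a general law for optimally organized groups. Fix any informative channel and any bound $g\ge2$ on the number of reports per committee. Optimize over all trees and all rules, which may differ from node to node. If the members contribute their two-choice answers, then (1) holds with $\alpha=1/p$ and with $d$ confined between two positive constants, for every group size and every list of skills.

The closest earlier results concern probability amplification by read-once Boolean formulas. For noiseless binary messages and two inputs per gate, Valiant (1984), Boppana (1989) and Dubiner and Zwick (1997) identified the optimal exponent $1/\log_2(\sqrt5-1)\approx3.27$. They used an explicit construction and inequalities specific to those gates. Recent studies of hierarchical aggregation compute exponents for prescribed rules such as majority (Liu et al., 2026; McCaul, 2026). In the related reconstruction problem on regular trees, Jain et al. (2019) proved that finite message alphabets fall short of the ideal threshold. We know of no earlier law, accurate to constant factors, for general channels and unequal skills.

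For a general channel the optimal rules are unknown. One can stack good small hierarchies, but this may lose a constant factor at every level. Our proof goes in the opposite direction. It starts from a nearly optimal hierarchy for a huge group of equals, cuts it into blocks whose sizes match the numbers $s_i^p$, and puts one person in the place of each block.

Several tools are borrowed. The tensor-power argument for the upper bound is familiar from characterizations of $\ell_p$ norms (Aubrun and Nechita, 2011). The conclusion resembles Bellenot's (1986) theorem that certain recursively defined norms are equivalent to $\ell_p$. Cutting a formula into pieces with one open input goes back to formula balancing (Brent, 1974). Appendix C follows Jain et al. (2019) in combining fourth moments with Gaussian approximation.

Section 2 sets up the model, Section 3 states the theorems, and Section 4 proves the main law. Section 5 compares channels and draws consequences, and Section 6 concludes. The remaining proofs are in the appendices.

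## 2. Model of discrimination and communication

On a trial with stimulus $c$, member $i$ has the *percept* $x_i=c+\sigma_iZ_i$, where the $Z_i$ are independent standard normal variables. The member's *answer* is $\epsilon_i=\operatorname{sign}x_i$, and the member's slope is $s_i=1/(\sqrt{2\pi}\sigma_i)$.

A *channel* is a Markov kernel $K$ between standard Borel spaces. If a speaker utters $u$, the listener hears $b\sim K(u,\cdot)$, independently on each use. The channel is *finite* if both spaces are finite. We always assume that it is *informative*, meaning that

$$K(u_+,E)-K(u_-,E)=2\kappa>0$$

for some utterances $u_\pm$ and some event $E$.

A *hierarchy* is a finite rooted tree with two kinds of nodes. Members are leaves, and each appears at most once. Committees have no percept of their own and have at most $g$ children, possibly none. Each node follows its own rule and may use private randomness. The root produces a decision $D=\pm1$.

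The group's psychometric function is $P(c)=\Pr_c(D=1)$. The hierarchy is *unbiased* if $P(0)=1/2$. All expectations below are taken at $c=0$, where the answers are independent fair signs. Differentiating the Gaussian density gives

$$
P'(0)=\sqrt{\pi/2}\;\mathbb E\Big[D\sum_i s_iZ_i\Big]. \tag{2}
$$

If the members use only their answers, this equals $\mathbb E[D\sum_i s_i\epsilon_i]$.

We will often use two small devices.

* *Balancing.* Given a $\pm1$ variable $f$, draw a sign $\epsilon'$ with $\mathbb E[\epsilon'\mid f]=(f-\mathbb Ef)/2$. This sign is fair, and its covariance with any earlier variable is half that of $f$.
* *Relaying.* A member with a fair sign $\epsilon$ utters $u_\epsilon$. The listener records whether $E$ occurred and balances the result. This yields a fair sign $\epsilon'$ with $\mathbb E[\epsilon\mid\epsilon']=\kappa\epsilon'$.

We write $\|t\|_p=(\sum|t_i|^p)^{1/p}$ and $\|t\|_\infty=\max|t_i|$ for vectors, and $\|X\|_{L^q}$ for random variables. Constants $C$ may change from line to line. They never depend on the group or the hierarchy.

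## 3. Information sharing over a limited channel

### 3.1. One-way reports

**Model.** Each node other than the root speaks once to its parent, through $K$. A member's utterance depends on the percept, and a committee's utterance depends on what it has heard. Let $s_{\rm opt}$ be the supremum of $P'(0)$ over unbiased hierarchies. Let $s_{\rm ans}$ be the same supremum when members use only their answers. Committees may use the whole channel in both cases.

**Motivation.** People express confidence through a limited set of shared expressions (Fusaroli et al., 2012). The model covers votes, rating scales, words that are sometimes misunderstood, and continuous reports blurred by noise. The optimum is a benchmark for any psychological rule that works under the same constraints.

**Results.**

**Theorem 1 (power-mean law).** *For every informative channel $K$ and every $g\ge2$ there are an exponent $p\in[2,\infty]$ and constants $d,C>0$ such that the following hold for all $n$ and all slopes $s=(s_1,\dots,s_n)$.*

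*(a)* $\;d\,\|s\|_p\le s_{\rm ans}\le2\,\|s\|_p$.

*(b) If $p<\infty$ or $K$ is finite, then $d\,\|s\|_p\le s_{\rm opt}\le C\,\|s\|_p$. The upper bound also holds for the maximal slope of any hierarchy, biased or not.*

For an infinite channel with $p=\infty$, we prove the upper bound in (b) only with an extra factor $\sqrt{\log 2n}$.

A steep slope at one point could be an artifact of a narrow wiggle in $P$. The next result excludes this.

**Theorem 2 (thresholds).** *Suppose $p<\infty$. Every one-way hierarchy satisfies $|P''(c)|\le C\|s\|_p^2$ for all $c$. Moreover, there is $\delta_0=\delta_0(K,g)>0$ with the following property. For $0<\delta\le\delta_0$, the infimum of the stimuli $c>0$ for which some hierarchy is correct with probability at least $1/2+\delta$ at both $c$ and $-c$ lies within constant factors of $\delta/\|s\|_p$.*

To locate the exponent, let one speaker encode a standard normal $Z$, possibly at random, and let $b$ be what is heard. The *efficiency of a single report* is

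$$\rho=\sup_{\text{encodings}}\mathbb E\big[\mathbb E[Z\mid b]^2\big]\in(0,1].$$

**Theorem 3 (the exponent).** *For one-way reports and any $g\ge2$, we have $p=2$ if and only if $\rho=1$. For a fixed informative channel and $g\to\infty$,*

$$\frac1p=\frac12-\frac{\log(1/\rho)+o(1)}{2\log g}.$$

### 3.2. Dialogues

**Model.** The channel is finite, and a parent may put up to $\ell\ge1$ questions to each child. Questions and replies both cross $K$. A node waits for each reply before continuing. Before replying to its parent, a committee may question its own children, adaptively and in any order. Everyone remembers what they have said and heard. The root starts the process and ends it with the decision.

**Motivation.** Real groups can return to an adviser and ask for more. This may improve the exponent, so it is natural to ask whether it also changes the form of the law.

**Results.**

**Theorem 4.** *For dialogues over a finite informative channel, Theorem 1(a) holds with an exponent $p\in[2,\infty]$ and a constant $d$ depending on $K,g,\ell$. If this exponent is finite, Theorem 1(b) holds as well.*

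## 4. Aggregation in hierarchies of arbitrary shape

In this section reports are one-way. For a real vector $t$ define

$$B(t)=\sup\mathbb E\Big[D\sum_it_i\epsilon_i\Big],\qquad \beta(n)=B(\underbrace{1,\dots,1}_{n}),$$

where the supremum runs over all hierarchies that use answers only, biased or not.

The function $B$ is a norm. It is invariant under permutations and sign changes, and hence nondecreasing in each $|t_i|$. Zero coordinates may be dropped, since a member can be replaced by a childless committee that tosses a coin. Letting one member decide gives $B(t)\ge\|t\|_\infty$, and Cauchy–Schwarz gives $B(t)\le\|t\|_2$. By balancing,

$$\tfrac12B(s)\le s_{\rm ans}\le B(s). \tag{3}$$

### 4.1. The upper bound

**Lemma 1.** *Define $p\in[2,\infty]$ by $1/p=\sup_{n\ge2}\log(\beta(n)/2)/\log n$. Then $B(t)\le2\|t\|_p$ for all $t$, and $\beta(N)N^{-\gamma}$ is unbounded for every $\gamma<1/p$.*

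*Proof.* Take a hierarchy for $t$, and replace each member by a copy of a hierarchy for $t'$. The root of each copy balances its decision $f$ into a sign $\epsilon'$ and then acts as the replaced member did. If $S$ is the $t'$-weighted sum of the answers in the copy, then $\mathbb E[S\mid\epsilon']=\frac12\mathbb E[fS]\,\epsilon'$. Writing $t\otimes t'=(t_it'_j)_{i,j}$, we obtain

$$B(t\otimes t')\ge\tfrac12B(t)B(t'). \tag{4}$$

If $\gamma<1/p$, some $n$ has $\beta(n)/2>n^\gamma$. By (4), $\beta(n^j)n^{-j\gamma}\to\infty$.

By definition $\beta(N)\le2N^{1/p}$. For $t\in\mathbb R^n$, the entries of $t^{\otimes m}$ take at most $(m+1)^n$ values. A value $a$ repeated $N$ times contributes at most $2|a|N^{1/p}\le2\|t\|_p^m$ to $B(t^{\otimes m})$. Thus (4) and the triangle inequality give

$$(B(t)/2)^m\le(m+1)^n\|t\|_p^m.$$

Take $m$-th roots and let $m\to\infty$. ∎

### 4.2. Cutting a hierarchy into blocks

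A *block* $V$ is a connected set of nodes such that at most one node outside $V$ has its parent in $V$. That node is the *entry* of $V$, and the highest node of $V$ is its *top*. Let $y_V$ be what is heard from the entry, or a constant if there is no entry. Let $u_V$ be the utterance of the top, or the decision if the top is the root. **With its input $y_V$ fixed, a block is itself a hierarchy.**

Let $U_V$ be a centered function of the data (answers or percepts) of the members in $V$. Put

$$X_V=\chi_V(y_V,u_V)=\mathbb E[U_V\mid y_V,u_V].$$

The input is independent of the data and randomness inside the block, so $X_V$ is centered for every fixed input.

Now consider disjoint blocks. Given all the pairs $(y_V,u_V)$, the data of different blocks are independent of one another and of everything outside the blocks. The conditional law of the data in $V$ depends only on $(y_V,u_V)$. This holds because the joint law is a product of kernels, in which $V$ meets the rest of the tree only through $y_V$ and $u_V$. In particular, $\mathbb E[DU_V]=\mathbb E[DX_V]$.

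**Lemma 2.** *Suppose the root is a committee. Let $w_1\ge\dots\ge w_n>0$, and give the members nonnegative weights with total at most $\sum w_i$. Then the members can be covered by disjoint blocks that avoid the root and carry labels in $\{1,\dots,n\}$, so that:*

* *each label is used at most $2g$ times;*
* *a block with label $i$ is a single member or has weight at most $w_i$.*

*Proof.* At step $i$, stop if the remaining weight is at most $w_i$. Otherwise mark a lowest committee $v_i$ whose subtree has remaining weight greater than $w_i$, and remove that weight. The process stops at some step $r\le n$. A later mark never lies in the subtree of an earlier one.

Call the root, the marks and the lowest common ancestors of pairs of marks *junctions*. The junctions are closed under taking lowest common ancestors. Hence each component left after deleting them is a block, since two entries would have their lowest common ancestor inside the component. Keep the components that contain members.

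Define the *step* of a block as the index of its lowest marked ancestor, or as $r$ if it has none. The weight of a block of step $j$ was still present at the start of step $j$. By the choice of $v_j$, or by the stopping rule, the block is a single member or has weight at most $w_j$.

For $j<r$, every block of step at most $j$ hangs from a junction in the subtree of one of $v_1,\dots,v_j$. Such junctions are generated by these $j$ marks, so there are at most $2j-1$ of them. There are at most $2r$ junctions in all. Therefore, for every $j\le r$, at most $2gj$ blocks have step at most $j$.

List the blocks by increasing step, and give the $k$-th one the label $\lceil k/(2g)\rceil$. Its label is at most its step, which proves the claim. ∎

### 4.3. One person in the place of a block

Fix $q>1$. Let $R$, with or without a subscript, denote independent variables with $\Pr(R>z)=z^{-q}$ for $z\ge1$.

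**Lemma 3.** *Consider disjoint blocks of a hierarchy. Suppose that $\|X_V\|_{L^q}\le a_V$ for every fixed input of $V$, where $a_V>0$. Then*

$$\Big|\mathbb E\Big[D\sum_VU_V\Big]\Big|\le\frac2\kappa\,\mathbb E\,B\big((a_VR_V)_V\big).$$

*Proof.* Members outside the blocks become childless committees that generate their own data. Replace each block by one committee, whose children are the entry (if any) and a new member. The new member relays a fair sign $\epsilon_V$, from which the committee obtains $\epsilon'_V$. The committee also holds $R_V$ as private randomness.

On hearing $y$ from the entry, the committee draws two independent samples $u^+,u^-$ from the law of $u_V$ given $y$. Put $\Delta=\chi_V(y,u^+)-\chi_V(y,u^-)$. By Markov's inequality, $|\Delta|$ is stochastically dominated by $2a_VR_V$. Using the quantile coupling, the pair can therefore be drawn, given $y$ and $R_V$, so that $|\Delta|\le2a_VR_V$. The committee utters $u^\pm$ with probability

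$$\frac12\Big(1\pm\frac{\epsilon'_V\,\Delta}{2a_VR_V}\Big).$$

Its utterance $u$ has the same law given $y$ as before. So the joint law of $D$ and all the pairs $(y_V,u_V)$ is unchanged. For bounded $\phi$,

$$
\mathbb E[a_VR_V\epsilon_V\,\phi(u)\mid y]=\frac\kappa4\,\mathbb E\big[\Delta\,(\phi(u^+)-\phi(u^-))\mid y\big]=\frac\kappa2\,\mathbb E[\chi_V(y,u)\phi(u)\mid y].
$$

Thus $\mathbb E[a_VR_V\epsilon_V\mid y_V,u_V]=\frac\kappa2X_V$, and

$$\mathbb E\Big[D\sum U_V\Big]=\frac2\kappa\,\mathbb E\Big[D\sum a_VR_V\epsilon_V\Big],$$

where the right side refers to the new hierarchy. Given the $R_V$, this is a hierarchy on the independent fair signs $\epsilon_V$. The definition of $B$ finishes the proof. ∎

### 4.4. Controlling rare messages

Lemma 3 needs high moments, while $B$ controls only first moments. The danger is a rare message that carries very strong evidence.

We use the martingale Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12). For martingale differences $X_j$ and $q\ge2$, it states that

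$$
\Big\|\sum X_j\Big\|_{L^q}\le C_q\Big\|\Big(\sum\mathbb E[X_j^2\mid\mathcal F_{j-1}]\Big)^{1/2}\Big\|_{L^q}+C_q\Big(\sum\mathbb E|X_j|^q\Big)^{1/q}. \tag{5}
$$

List disjoint blocks so that each comes after all the blocks below it. Their variables $X_V$ are then martingale differences for $\mathcal F_{j-1}=\sigma(y_1,u_1,\dots,y_{j-1},u_{j-1},y_j)$. The conditional law of $X_j$ is its law with the input fixed at $y_j$.

For a set $I$ of members, write $t_I=(t_i)_{i\in I}$ and $S_I=\sum_{i\in I}t_i\epsilon_i$. We use the same notation for the members of a block.

**Lemma 4.** *Let $r\ge2$, $q\ge2r$ and $t\in(0,\infty)^N$. Suppose that $B(t_I)\le A\|t_I\|_r$ for every $I$. Then in any hierarchy that uses answers only, every block with $U_V=S_V$ satisfies*

$$\|X_V\|_{L^q}\le C(q,g)\,A\,\|t_V\|_r$$

*for every fixed input.*

*Proof.* Let $\mathcal G$ be what the root of a hierarchy hears, or its answer if the root is a member. Put

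$$\mu_q=\sup\frac{\|\mathbb E[S_I\mid\mathcal G]\|_{L^q}}{\|t_I\|_r},$$

where the supremum runs over nonempty $I$ and hierarchies with member set $I$. These numbers are finite, and $1\le\mu_1\le A$ because the root may decide by the sign of $\mathbb E[S_I\mid\mathcal G]$. A block with fixed input is a hierarchy, so $\|X_V\|_{L^q}\le\mu_q\|t_V\|_r$. It remains to bound $\mu_q$.

If the root is a member, the ratio is $1$. Otherwise apply Lemma 2 with weights $t_i^r$ and $w_1=\dots=w_k=\|t_I\|_r^r/k$. There are at most $2gk$ blocks. Each is a single member, so that $|X_V|\le\|t_I\|_r$, or has $\|t_V\|_r\le k^{-1/r}\|t_I\|_r$. Since $\mathbb E[S_I\mid\mathcal G]=\mathbb E[\sum X_V\mid\mathcal G]$, inequality (5) gives

$$\mu_q\le C_q\sqrt{2gk}\,\mu_2+C_q(2gk)^{1/q}\big(1+k^{-1/r}\mu_q\big).$$

The coefficient of $\mu_q$ on the right is at most $C_q(2g/k)^{1/q}$. Choose $k=k(q,g)$ to make it at most $1/2$. Then $\mu_q\le C\mu_2$.

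By Hölder's inequality, $\mu_2\le\mu_1^\theta\mu_q^{1-\theta}$, where $\frac12=\theta+\frac{1-\theta}q$. Hence $\mu_q\le C^{1/\theta}A$. ∎

### 4.5. The lower bound

If $p=\infty$, Theorem 1(a) follows from Lemma 1, (3) and $B(t)\ge\|t\|_\infty$. So let $p<\infty$ and set $q=4p$. Fix $t_1\ge\dots\ge t_n>0$ with $\|t\|_p=1$, and fix $\gamma\in(\frac1{2p},\frac1p)$.

By Lemma 1, the sequence $\beta(N)N^{-\gamma}$ sets new records at arbitrarily large $N$. Choose such an $N>1$ with $Nt_n^p\ge1$. Then $\beta(N)>1$ and

$$\beta(m)\le\beta(N)\,(m/N)^\gamma\qquad(m\le N). \tag{6}$$

Take any hierarchy on $N$ answers whose root is a committee. Apply Lemma 2 with unit weights and $w_i=Nt_i^p$. A block with label $i$ has at most $Nt_i^p$ members. Let $U_V$ be the sum of its answers.

By (6), Lemma 4 applies to the all-ones vector with $r=1/\gamma$ and $A=\beta(N)N^{-\gamma}$. For a block with label $i$ and any fixed input, it gives

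$$\|X_V\|_{L^q}\le C\beta(N)\,t_i^{p\gamma}.$$

Apply Lemma 3, and split the blocks into $2g$ families in which no label is repeated. The triangle inequality and the monotonicity of $B$ give

$$\mathbb E\Big[D\sum_{j\le N}\epsilon_j\Big]\le C_1\,\beta(N)\,\mathbb E\,B\big((t_i^{p\gamma}R_i)_{i\le n}\big),$$

where $C_1$ depends only on $p,g,\kappa$.

The supremum of the left side is $\beta(N)$, so this unknown quantity cancels. Letting $\gamma\to1/p$, we find

$$1\le C_1\,\mathbb E\,B\big((t_iR_i)_i\big).$$

Finally, split each $R_i$ at a level $L$. Monotonicity handles the bounded parts, and Lemma 1 with Jensen's inequality handles the rest:

$$\mathbb E\,B\big((t_iR_i)_i\big)\le L\,B(t)+2\big(\mathbb E[R^p;R>L]\big)^{1/p}.$$

Since $q>p$, we can choose $L=L(p,g,\kappa)$ so that the last term is at most $1/(2C_1)$. Then $B(t)\ge1/(2C_1L)$. Together with (3) and Lemma 1, this proves Theorem 1(a).

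### 4.6. Graded percepts

Given the magnitudes $|Z_i|$, any hierarchy becomes a hierarchy on answers. By (2) and Lemma 1,

$$|P'(0)|\le\sqrt{2\pi}\;\mathbb E\,\|(s_iZ_i)_i\|_p. \tag{7}$$

This is at most $\sqrt{2\pi}\,\|Z\|_{L^p}\|s\|_p$ if $p<\infty$, and at most $C\sqrt{\log2n}\,\|s\|_\infty$ if $p=\infty$. Appendix A removes the logarithm for finite channels.

Shifting every member's rule by $c$ gives another hierarchy, so the same bounds hold for $|P'(c)|$. Since $s_{\rm opt}\ge s_{\rm ans}$, Theorem 1(b) follows. ∎

## 5. Discussion and comparison of channels

Table 1 lists some exponents for one-way reports. Its first and third rows follow from Theorem 3, since the best one-bit encoding of a Gaussian has $\rho=2/\pi$.

| Channel | Committee size | Exponent $\alpha=1/p$ |
|---|---|---|
| Exact real numbers | any $g$ | $1/2$ |
| Real numbers, delivered with probability $\tau>0$ and otherwise lost | any $g$ | $\max\{0,\frac12\log_g(g\tau)\}$ |
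| Two words, no noise | $g\to\infty$ | $\frac12-\frac{\log(\pi/2)+o(1)}{2\log g}$ |

*Table 1. Exponents of optimal hierarchies.*

To check the second row, call its value $a$. A member at depth $d_i$ is connected to the root with probability $\tau^{d_i}$. Conditioning on the losses gives

$$\mathbb E\Big[D\sum\epsilon_i\Big]\le\Big(\sum\tau^{d_i}\Big)^{1/2}\le n^a,$$

by Kraft's inequality $\sum g^{-d_i}\le1$ and Hölder's inequality. Conversely, if $g\tau>1$, forward sums along a complete tree. The number $M$ of connected members is a generation size of a supercritical branching process, so $\mathbb EM=n^{2a}$ and $\mathbb EM^2\le C(\mathbb EM)^2$. Khintchine's and Hölder's inequalities then give $\beta(n)\ge n^a/C$. In particular, every $p\in[2,\infty]$ occurs.

The endpoints are familiar from Migdał et al. (2012). Up to constants, $p=2$ is their Direct Signal Sharing and $p=\infty$ is their Best Decides. Theorem 1 has three further consequences, which we state for members who contribute answers.

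**Outperforming the best member.** Either no group ever beats its best member by more than a factor of two, or optimal groups of equals improve as a positive power of $n$. Logarithmic growth is impossible, and so are logarithmic corrections to the power.

**The value of weak members.** Let $p<\infty$. An expert with $\lambda\ge1$ times the ordinary slope is worth of order $\lambda^p$ ordinary members. An infinite population can form arbitrarily sensitive groups if and only if $\sum s_i^p=\infty$. An estimate with an $n^{o(1)}$ error could not give this criterion, since it would not settle borderline populations such as $s_i=i^{-1/p}$.

**The value of knowing who is competent.** Suppose the hierarchy is fixed first and the members are seated in uniformly random order. The slope is linear in $s$, so the best expected slope is of order $n^{1/p}$ times the *arithmetic* mean of the $s_i$. Knowing the skills therefore leaves the exponent of $n$ in (1) unchanged and raises the order of the mean from $1$ to $p$.

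## 6. Conclusion

We examined the best performance available to a group that communicates through small committees. Under the conditions of Theorems 1 and 4, and up to constant factors, all details of the communication reduce to a single number $p$. That number fixes both the benefit of group size and the weight of expertise. The relation $\alpha=1/p$ is a benchmark for optimal groups, and we do not claim that human groups attain it.

The results assume independent Gaussian percepts and a tree of communication. The proof establishes that good hierarchies exist without describing their rules, and it gives no closed form for $p$ in general. We also leave open whether graded percepts can give an unbounded gain over an infinite channel with $p=\infty$.

## Appendix A. Finite channels with $p=\infty$

Here $B(t)\le2\|t\|_\infty$. We show that $|\mathbb E[D\sum s_iZ_i]|\le C\|s\|_\infty$. We may assume that the root is a committee, and we discard words that can never be heard.

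*Case 1: all $K(u,b)\ge\delta>0$.* Let $b_i$ be the word heard from member $i$, and let $\nu_i$ be its law. Then $Y_i=\mathbb E[Z_i\mid b_i]$ satisfies $|Y_i|\le1/\delta$.

Replace the member by one who relays a fair sign $\epsilon_i$, and let the parent draw $b_i$ from $(1+\delta\epsilon_i'Y_i)\nu_i$. The law of $b_i$ is unchanged, and $\mathbb E[\epsilon_i\mid b_i]=\kappa\delta Y_i$. Hence $|\mathbb E[D\sum s_iZ_i]|\le B(s)/(\kappa\delta)$.

*Case 2: $K(u_0,b^*)=0<K(u_1,b^*)=\zeta$ for some $u_0,u_1,b^*$.* For $m=2^j$, form a complete binary tree on $m$ members. A member utters $u_1$ if the answer is $+1$. A committee utters $u_1$ if it heard $b^*$ twice. Otherwise they utter $u_0$.

Call it an *alarm* when $b^*$ is heard from the top of this tree. An alarm implies that all $m$ answers are $+1$. Its probability is

$$a_m=2^{-m}\zeta^{2m-1}\ge e^{-\lambda m},\qquad\lambda=\log(2/\zeta^2).$$

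Put $F_i(z)=\mathbb E[D\mid Z_i=z]-\mathbb ED$. Take sets $A_i$ of Gaussian measure $\tau_i\le a_m$, and replace each member $i$ by such a binary tree. The parent thins the alarm to probability $\tau_i$. It draws $Z_i$ conditioned on $A_i$ if the thinned alarm occurs, and conditioned on the complement otherwise. It then simulates the old member and the channel.

The sum $S_i$ of the $m$ new answers satisfies

$$\mathbb E[S_i\mid Z_i]=m\,\frac{\mathbf 1_{A_i}-\tau_i}{1-\tau_i},\qquad\mathbb E[DS_i]=\frac{m}{1-\tau_i}\,\mathbb E[F_i;A_i].$$

We have $\sum_i|\mathbb E[DS_i]|\le2$. Splitting according to the sign of $F_i$, we get $\sum_i\mathbb E[|F_i|;A]\le4/m$ for every set $A$ of Gaussian measure at most $a_m$.

Let $G(z)=\sum_i\mathbb E[|F_i|;|Z|>z]$. Covering the line by $\lceil1/a_1\rceil$ such sets shows that $G(z)\le C$. For $z^2\ge2\lambda$, take the largest power of two $m\le z^2/(2\lambda)$. Since $\Pr(|Z|>z)\le e^{-z^2/2}\le a_m$, we get $G(z)\le16\lambda/z^2$. Therefore

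$$\sum_i|\mathbb E[DZ_i]|\le\int_0^\infty G(z)\,dz\le C.\qquad∎$$

## Appendix B. Proof of Theorem 2

*Halving a block.* Take a block with at least two members, all of positive weight. Choose a lowest committee $v$ in it that has more than half of the block's weight below it. Delete $v$ and, if there is an entry, the lowest common ancestor of $v$ and the entry. At most $2g+1$ components remain, and they are blocks. Each is a single member or has at most half of the weight. Discard those without members.

We first show that every hierarchy on answers satisfies

$$\Big|\mathbb E\Big[D\sum_{i\ne j}t_it_j\epsilon_i\epsilon_j\Big]\Big|\le C\|t\|_p^2. \tag{8}$$

Assume $t_i>0$ and $\|t\|_p=1$. Use the weights $t_i^p$, and write $w_V$ for the weight of $V$. Start with the whole tree and keep halving all blocks with at least two members. The blocks halved in generation $k\ge0$ are disjoint and have $w_V\le2^{-k}$.

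If $V$ is halved into blocks $W$, put $U_V=\sum_{W\ne W'}S_WS_{W'}$. Every pair of members is separated exactly once, so the $U_V$ add up to the sum in (8).

Fix the input of $V$, and let $X_W=\mathbb E[S_W\mid y_W,u_W]$. By conditional independence,

$$\mathbb E[U_V\mid u_V]=\mathbb E\Big[\sum_{W\ne W'}X_WX_{W'}\Bigm|u_V\Big].$$

Lemma 4 with $r=p$ and $A=2$ gives $\|X_W\|_{L^{4p}}\le Cw_V^{1/p}$. So the displayed variable has $L^{2p}$ norm at most $a_V=Cw_V^{2/p}$. By Lemma 3 with $q=2p$, followed by Lemma 1, generation $k$ contributes at most

$$C\|a\|_p\le C\Big(\sum_Vw_V^2\Big)^{1/p}\le C\,2^{-k/p}.$$

Summing over $k$ proves (8).

For a general hierarchy,

$$P''(0)=\pi\,\mathbb E\Big[D\Big(\sum_{i\ne j}s_is_jZ_iZ_j+\sum_is_i^2(Z_i^2-1)\Big)\Big].$$

For the first sum, condition on the $|Z_i|$ and use (8). This gives the bound $C\,\mathbb E\|(s_iZ_i)\|_p^2\le C\|s\|_p^2$. For the second, apply Lemmas 3 and 1 to single-member blocks. This gives $C\|(s_i^2)\|_p\le C\|s\|_p^2$. Shifting the rules extends the bound to every $c$.

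Now choose an unbiased hierarchy with $P'(0)\ge\frac d2\|s\|_p$. The bound on $P''$ gives $P'(c)\ge\frac d4\|s\|_p$ for $|c|\le d/(4C\|s\|_p)$. So for small $\delta$, accuracy $1/2+\delta$ is reached at $c=\pm4\delta/(d\|s\|_p)$. Conversely, Theorem 1(b) shows that this accuracy requires $2\delta\le P(c)-P(-c)\le2cC\|s\|_p$. ∎

## Appendix C. Proof of Theorem 3

### C.1. Upper bound on $1/p$

Suppose $\rho<1$, and fix $\lambda\in(\sqrt\rho,1)$.

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. If the conditional variances of the increments add up to $1$ and $\sum\mathbb EX_j^4$ is small enough, then $\sum X_j$ can be coupled with a standard normal to within $\lambda-\sqrt\rho$ in $L^2$. This form follows because convergence in law, together with convergence of second moments, gives $L^2$ convergence of the quantile couplings.

Take a large integer $k$, to be chosen depending only on $\lambda$ and $\rho$. Define $\gamma<1/2$ by $(2gk)^{\gamma-1/2}=\lambda$. For large $k$ we have $\gamma\ge3/8$. Put $L=2C_4/\lambda$, with $C_4$ from (5).

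Consider a hierarchy on at most $m$ answers, with sum $S$. Let its root speak through $K$, and let $b$ be what is heard. We claim that

$$\|\mathbb E[S\mid b]\|_{L^2}\le km^\gamma,\qquad\|\mathbb E[S\mid b]\|_{L^4}\le Lkm^\gamma. \tag{9}$$

This is clear if $m\le k$ or the root is a member. Otherwise we use induction on $m$. Lemma 2 gives at most $2gk$ blocks below the root, with $m_j\le m/k$ members each. Let $b_j$ be what is heard from the top of block $j$, and put $X_j=\mathbb E[S_j\mid y_j,b_j]$. These are martingale differences, as in Section 4.4.

By induction and concavity, their conditional variances add up to at most

$$k^2\sum m_j^{2\gamma}\le k^2(2gk)^{1-2\gamma}m^{2\gamma}=(km^\gamma/\lambda)^2=:v.$$

Also

$$\sum\mathbb EX_j^4\le(Lk)^4(m/k)^{4\gamma-1}m\le(Lkm^\gamma)^4k^{-1/2}=(2C_4)^4v^2k^{-1/2}.$$

By (5), $\|\sum X_j\|_{L^4}\le C_4km^\gamma(1/\lambda+Lk^{-1/8})$. For large $k$ this proves the second half of (9).

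For the first half, append many small, conditionally Gaussian increments to bring the total conditional variance to exactly $v$. The new sum $T$ has $\mathbb E[T\mid b]=\mathbb E[S\mid b]$. For large $k$, the randomized quantile transform of $T$ is a standard normal $Z$ with $\|T/\sqrt v-Z\|_{L^2}\le\lambda-\sqrt\rho$.

Given the root's utterance, $b$ is independent of $Z$. The utterance is thus an encoding of $Z$, and $\|\mathbb E[Z\mid b]\|_{L^2}\le\sqrt\rho$. Hence $\|\mathbb E[S\mid b]\|_{L^2}\le\lambda\sqrt v=km^\gamma$, which completes the induction.

Applying (9) to the children of the root gives $\beta(n)\le gkn^\gamma$. By Lemma 1, $1/p\le\gamma<1/2$. Moreover,

$$g^{1/p-1/2}\le\lambda^{\log g/\log(2gk)}.$$

Letting $g\to\infty$ and then $\lambda\to\sqrt\rho$ gives $\limsup g^{2/p-1}\le\rho$. For $\rho=1$ this last inequality is trivial.

### C.2. Lower bound on $1/p$

Fix an encoding for which $\xi=\mathbb E[Z\mid b]$ has variance $\rho'>0$. Use a complete $g$-ary tree in which each member encodes $x_i/\sigma_i$. Each committee forms $(g\rho')^{-1/2}\sum\xi$ from its reports. It turns this into an exactly standard normal $Z'$ by the randomized quantile transform and encodes $Z'$. The $L^2$ distance $\eta$ between the normalized sum and $Z'$ is the same at every committee.

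For a node of height $j$, let $S$ be the sum of the $Z_i$ in its subtree. Let $\mathcal G$ be its information, including $Z'$, and put

$$e_j=\|(g\rho')^{-j/2}\,\mathbb E[S\mid\mathcal G]-Z'\|_{L^2}.$$

At a member we take $Z'=Z_i$, so $e_0=0$. The children's errors are independent and centered, and conditioning on what is heard does not increase their norms. Hence $e_{j+1}\le e_j/\sqrt{\rho'}+\eta$.

Let the root, at height $j$, decide by the sign of $Z'$. Put $r=\min(p,4)$. Comparison with (7) gives

$$(g\rho')^{j/2}\big(\sqrt{2/\pi}-e_j\big)\le\mathbb E\Big[D\sum Z_i\Big]\le3g^{j/r}. \tag{10}$$

As $g\to\infty$, the central limit theorem gives $\eta\to0$. Let $g\to\infty$ in (10), then $j\to\infty$, then $\rho'\to\rho$. We obtain $\liminf g^{2/r-1}\ge\rho$. This forces $r=p$ for large $g$ and completes the asymptotic formula.

If $\rho=1$, keep $g$ fixed and let $\rho'\to1$. Then $\eta\le\|\xi/\sqrt{\rho'}-Z\|_{L^2}\to0$. So (10) gives $\sqrt{2/\pi}\,g^{j/2}\le3g^{j/r}$ for every $j$, and $p=2$. ∎

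## Appendix D. Proof of Theorem 4

Define $B$ and $\beta$ using dialogues. Lemmas 1 and 2, and the bounds (3) and (7), hold with the same proofs. We supply substitutes for Lemmas 3 and 4. Here $S_V$ is the sum of the answers in $V$, blocks avoid the root, and constants depend only on $K,g,\ell,q$.

### D.1. Replacing blocks

An *input* of a block is a question heard by its top or a reply heard from its entry. After each input the block makes one *move*: it replies to its parent or questions its entry. A *history* $h$ is a legal sequence of inputs, each followed by a move. The number of histories is bounded by a constant.

Let $E_h$ be the event that the block, fed the inputs of $h$, makes the moves of $h$. This event depends only on the data and randomness inside the block. For histories of positive probability put

$$x(h)=\mathbb E[S_V\mid E_h],\qquad[V]_q=\max_h\Pr(E_h)^{1/q}|x(h)|.$$

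A *plan* $\omega$ assigns a legal move to each pair $(h,i)$ of a history and a next input. Following Kuhn's (1953) construction of behavior strategies, draw the entries independently. Choose the move $a$ at $(h,i)$ with probability $\Pr(E_{h,i,a}\mid E_h)$, or arbitrarily if $\Pr(E_h)=0$. Then $\omega$ follows $h$ with probability $\Pr(E_h)$. Define

$$Y_V(\omega)=\sum_{(h,i):\ \omega\text{ follows }h}\big[x(h,i,\omega(h,i))-x(h)\big].$$

Each bracket is centered as a function of its own entry of $\omega$. Given that $\omega$ follows $h$, the brackets along $h$ telescope and the others have mean zero. Hence

$$\mathbb E[Y_V\mid\omega\text{ follows }h]=x(h),\qquad\|Y_V\|_{L^q}\le C[V]_q,$$

where the second statement is the triangle inequality.

Consider disjoint blocks. Let $F$ be a bounded function of their histories and of what happens outside them. Once all randomness outside $V$ is fixed, $F$ is a linear combination of the indicators of the events $E_h$. We may therefore replace the blocks, one at a time, by independent random plans, and $S_V$ by $Y_V$.

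Next, select each plan from two independent copies $\omega_V^\pm$ by a fair sign $\epsilon_V$. The unused copy is independent of $F$, so

$$\mathbb E\Big[F\sum S_V\Big]=\mathbb E\Big[F\sum Y_V\Big]=\mathbb E\Big[F\sum\epsilon_V(Y_V^+-Y_V^-)\Big]. \tag{11}$$

A single committee can execute the selected plan, obtaining the selecting sign by relay from a new member. Condition on the plans, and then use the triangle inequality, Markov's inequality and the monotonicity of $B$. This gives the substitute for Lemma 3:

$$\mathbb E\Big[D\sum S_V\Big]\le\frac2\kappa\,\mathbb E\,B\big((Y_V)_V\big)\le C\,\mathbb E\,B\big(([V]_qR_V)_V\big). \tag{12}$$

### D.2. Moments

Suppose that $0<\gamma\le1/2$, $q\gamma\ge2$, and $\beta(m)\le Am^\gamma$ for $m\le N$. Let $\nu_q$ be the supremum of $[V]_q/m^\gamma$ over blocks with $1\le m\le N$ members. It is finite. We prove that $\nu_q\le CA$.

*Step 1.* If $m<2^j$, then $[V]_q\le2^j$. Otherwise, $j$ rounds of the halving in Appendix B produce at most $(2g+1)^j$ blocks $W$, each with $m_W\le2^{-j}m$ members.

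Run $V$ against the inputs of $h$, stopping at the first deviation from $h$, and apply (11) with $F=\mathbf 1_{E_h}$. Hölder's inequality gives $[V]_q\le\|\sum Y_W\|_{L^q}$. Since $\sum m_W^{q\gamma}\le2^{-j}m^{q\gamma}$, inequality (5) yields

$$\nu_q\le2^j+C(2g+1)^{j/2}\nu_2+C2^{-j/q}\nu_q.$$

Choose $j$ large. With $\theta$ as in Lemma 4, we have $\nu_2\le\nu_1^\theta\nu_q^{1-\theta}$, and therefore

$$\nu_q\le C(1+\nu_1). \tag{13}$$

*Step 2.* If $V$ has no entry, its top can act as a root and decide whether $E_h$ occurs. Thus $[V]_1\le\beta(m)\le Am^\gamma$.

Otherwise, delete the path from the top to the parent of the entry. The members lie in blocks $W_1,W_2,\dots$ without entries. Order these by decreasing size, so that $m_i\le m/i$. Apply (11) with $F=\mathbf 1_{E_h}$, and fix everything except the selecting signs.

Then $F$ is computed by an oblivious read-once branching program of constant width $w$, that is, by reading the signs in a fixed order with $w$ states of memory. The program moves up the path. It remembers the plan executed by the part of the block already passed, and the at most $g$ signs at the current node.

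Steinke et al. (2014, Theorem 1.5) proved that a $\{0,1\}$-valued function computed by such a program on $k$ signs satisfies $\sum_i|\mathbb E[F\epsilon_i]|\le C_w(\log2k)^w$. By fixing the other signs and averaging, this applies to any $k$ of our signs. So the $k$-th largest coefficient is at most $C(\log 2k)^w/k$ in absolute value, and the coefficients have bounded $\ell_{q/(q-1)}$ norm. For any $J\ge1$, Hölder's inequality now gives

$$
|\mathbb E[S_V;E_h]|\le2\sum_{i\le J}\|Y_{W_i}\|_{L^1}+C\Big(\sum_{i>J}\|Y_{W_i}\|_{L^q}^q\Big)^{1/q}\le Cm^\gamma\big(JA+J^{-1/q}\nu_q\big).
$$

Thus $\nu_1\le C(JA+J^{-1/q}\nu_q)$. Substitute this in (13), choose $J$ large and use $A\ge1$. We obtain $\nu_q\le CA$.

With this bound in place of Lemma 4 and (12) in place of Lemma 3, Section 4.5 applies without change. For $p<\infty$, so does Section 4.6. ∎

## References

Aubrun, G., Nechita, I. (2011). The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Mathematici* 3, 637–647.

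Bahrami, B., Olsen, K., Latham, P. E., Roepstorff, A., Rees, G., Frith, C. D. (2010). Optimally interacting minds. *Science* 329, 1081–1085.

Bellenot, S. F. (1986). Tsirelson superspaces and $\ell_p$. *Journal of Functional Analysis* 69, 207–228.

Boppana, R. B. (1989). Amplification of probabilistic Boolean formulas. *Advances in Computing Research* 5, 27–45.

Brent, R. P. (1974). The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 201–206.

Dubiner, M., Zwick, U. (1997). Amplification by read-once formulas. *SIAM Journal on Computing* 26, 15–38.

Fusaroli, R., Bahrami, B., Olsen, K., Roepstorff, A., Rees, G., Frith, C., Tylén, K. (2012). Coming to terms: quantifying the benefits of linguistic coordination. *Psychological Science* 23, 931–939.

Hall, P., Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jain, V., Koehler, F., Liu, J., Mossel, E. (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *Conference on Learning Theory*. arXiv:1905.10031.

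Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 193–216. Princeton University Press.

Liu, B., Kong, L., Pei, J. (2026). Phase transition for budgeted multi-agent synergy. arXiv:2601.17311.

McCaul, G. (2026). The phases of hierarchy. arXiv:2611.33566.

Migdał, P., Rączaszek-Leonardi, J., Denkiewicz, M., Plewczynski, D. (2012). Information-sharing and aggregation models for interacting minds. *Journal of Mathematical Psychology* 56, 417–426. arXiv:1109.2044.

Sorkin, R. D., Hays, C. J., West, R. (2001). Signal-detection analysis of group decision making. *Psychological Review* 108, 183–203.

Steinke, T., Vadhan, S., Wan, A. (2014). Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms* 5, 363–366.
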